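# On the power cost of adaptive FDR control under super-uniform nulls

Claude

*Autonomous unpublished manuscript*

## Abstract

For $m$ independent $p$-values with super-uniform nulls, the min-Storey (MS) procedure of Gao and Roquain controls the false discovery rate (FDR) and approaches the oracle Benjamini–Hochberg (BH) procedure at rate $m^{-1/4}\sqrt{\log m}$. We study how far this rate can be improved under finite-sample FDR control. The criterion is the worst-case loss of expected power at a fixed level. It is taken over regular two-group models, with a nondegenerate BH threshold and a density in a large enough Hölder ball of order $\beta\ge1$. For Lipschitz densities, the minimax loss over all procedures, randomized ones included, has exact order $m^{-1/3}(\log m)^{-2/3}$. This is smaller than the minimax error of estimating the identifiable null proportion. For $\beta>1$, the loss has order $m^{-\beta/(2\beta+1)}$ up to a logarithmic factor. Over procedures whose number of rejections is monotone in the $p$-values, it has exact order $m^{-1/3}$ for every $\beta\ge1$, and a retuned MS procedure attains it. Monotonicity therefore has a polynomial cost when $\beta>1$.

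## 1 Introduction

### 1.1 Background

Under independence, the BH procedure [2] has FDR at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls. Adaptive procedures recover the unused part of the level by estimating $\pi_0$ [3, 6, 20]. If the nulls are only known to be super-uniform, the largest null proportion compatible with a marginal $p$-value distribution $F$ is

$$\pi_0^*=\inf_{0\le\lambda<1}\frac{1-F(\lambda)}{1-\lambda}.\tag{1}$$

Gao and Roquain [11] estimate (1) by a corrected minimum of Storey estimators. Their procedure controls the FDR in finite samples. For Lipschitz densities, it essentially matches the power of BH at level $\alpha'/\pi_0^*$, where $1-\alpha'/\alpha$ has order $m^{-1/4}\sqrt{\log m}$. This identifies the right limit, but leaves open the speed at which a valid procedure can approach it.

We measure this speed by the *regret*: the expected power of BH at level $\alpha/\pi_0^*$ minus that of the procedure. The rates below concern a fixed $\alpha$ and the regular classes $\Theta(\beta,L)$ of Section 5.1, with $L$ large enough. FDR control is required without any smoothness assumption.

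### 1.2 Adaptation with monotone procedures

The standard finite-sample argument uses an estimator that is nondecreasing in each $p$-value [3, 6, 11]. The number of rejections is then nonincreasing in each $p$-value, and we call any procedure with this property *monotone*.

**Contribution 1: the limit of monotone procedures.** With a different tuning parameter, MS has regret $O(m^{-1/3})$. We show that no valid monotone procedure has a smaller worst-case order, however large $\beta$ is. The proof compares ordered distributions that share the same $\pi_0^*$ but attain the infimum (1) at different places.

### 1.3 Adaptation with arbitrary procedures

FDR and power are both expectations. To first order they respond to the bias of the estimator, and its fluctuations enter only through the variance. The regret can therefore be smaller than the estimation error.

**Contribution 2: the minimax regret.** Every valid procedure has worst-case regret at least of order

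$$r_m(\beta):=m^{-\beta/(2\beta+1)}(\log m)^{-(\beta+1)/(2\beta+1)}.$$

For $\beta=1$, the smoothness considered in [11], we construct a debiased MS procedure that attains $r_m(1)=m^{-1/3}(\log m)^{-2/3}$. For $\beta>1$, a simpler procedure attains $m^{-\beta/(2\beta+1)}$. Both are randomized adaptive BH procedures with a cap tending to one.

### 1.4 Comparison with earlier results

Ignatiadis, Wang and Ramdas [14] uniformly improve MS and many other adaptive procedures by leave-one-out weighting. Their Min-Storey+ procedure is monotone, so the $m^{-1/3}$ lower bound applies to it. They also report a result of Ramdas: minimally adaptive BH is admissible among deterministic monotone procedures, but not among all procedures [14, Example 4.15]. Our separation between the two classes concerns rates.

For uniform nulls, Neuvial [17] obtains rates for kernel plug-in procedures with asymptotic FDR control, and Armstrong [1] builds adaptive upper confidence bounds by scanning Storey estimators. Heller and Rosset [12] and Nie and Wu [18] characterize optimal procedures in a known two-group model. Their work shows that randomizing between thresholds can beat oracle BH. Our least favorable models are designed to exclude this.

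Several tools are borrowed. Polynomial approximation for nonsmooth functionals comes from [7, 16], and appears in a multiple testing context in [8]. That a kink prevents unbiased estimation is studied in [13]. The debiased estimator combines polynomial approximation with ideas from deconvolution kernels [19] and simulation-extrapolation [9]. Noisy minimization [10] and randomly shifted rounding [15] are known devices for stability.

## 2 Preliminaries

### 2.1 Settings

In the *independent setting*, $p_1,\dots,p_m\in[0,1]$ are independent, and $\mathbb P(p_i\le t)\le t$ for $t\in[0,1]$ and $i\in\mathcal H_0$. The marginals are otherwise arbitrary, and $\pi_0=|\mathcal H_0|/m$. Put

$$X_i=1-p_i,\qquad \hat G(x)=\frac1m\sum_i\mathbf 1\{X_i<x\},\qquad G=\mathbb E\hat G,$$

and let $\hat A(x)=\hat G(x)/x$ and $A(x)=G(x)/x$. Thus $\hat A(x)$ is the uncorrected Storey estimator at $\lambda=1-x$, and $A\ge\pi_0$ on $(0,1]$.

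In the *two-group model* with parameter $\theta=(\pi_0,F_0,F_1)$, hypotheses are independently null with probability $\pi_0=1-\pi_1$. Null $p$-values follow the super-uniform law $F_0$ and the others follow $F_1$. We write $F=\pi_0F_0+\pi_1F_1$ and use lower-case letters for densities. Here $\pi_0^*=\inf A$.

### 2.2 Procedures, FDR and regret

A procedure is a rejection set $R=R(\mathbf p,\omega)$, where $\omega$ is independent of the data. Define

$$\mathrm{FDR}(R)=\mathbb E\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad \mathrm{Pow}(R)=\mathbb E\frac{|R\setminus\mathcal H_0|}{m}.$$

The procedure is *valid* at level $\alpha$ if its FDR is at most $\alpha$ throughout the independent setting. By conditioning, this covers all two-group models. It is *monotone* if $|R(\mathbf p,\omega)|$ is nonincreasing in each $p_i$.

The adaptive BH procedure $\mathrm{ABH}_\alpha(\hat\pi_0,\kappa)$ with cap $\kappa$ rejects the $p$-values that are at most

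$$\hat t=\max\{t\in[0,\kappa]:\hat F(t)\ge\hat\pi_0t/\alpha\},$$

where $\hat F$ is their empirical CDF. The regret is

$$\mathrm{Reg}_\theta(R)=\mathrm{Pow}_\theta(\mathrm{ABH}_\alpha(\pi_0^*,1))-\mathrm{Pow}_\theta(R).$$

Positive constants $c,C$ may change from line to line. They depend at most on $(\alpha,\beta,L)$, and those in the constructions do not depend on $\alpha$.

## 3 An FDR bound for nearly monotone estimators

The monotonicity argument of [6] extends to estimators that violate monotonicity with small probability.

**Theorem 3.1.** *Let $m\ge2$, $r\ge1/m$ and $\kappa,\underline\pi_0\in(0,1)$. Let $T=T(\mathbf p,\omega)$ be a real statistic such that:*

1. *for every $i$ and every fixed $(p_j)_{j\ne i}$, the map $p_i\mapsto T$ is nondecreasing on $[0,\kappa]$ with $\omega$-probability at least $1-r/\log m$;*
2. *under every distribution of the independent setting, there is a random variable $T'$ with $\mathbb P(T<T')\le r$, $\mathbb ET'\ge\pi_0-r$ and $\operatorname{Var}T'\le r$.*

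*If $C_*$ is large enough, depending only on $\underline\pi_0$, then the estimator*

$$\hat\pi_0=(1+C_*r)(T\vee\underline\pi_0)\tag{2}$$

*makes $\mathrm{ABH}_\alpha(\hat\pi_0,\kappa)$ valid at every level $\alpha\in(0,1)$.*

The proof is in Section A.1.

## 4 Two non-monotone procedures with FDR control

Fix tuning parameters $\beta\ge1$ and $L\ge2$, and set $\underline\pi_0=1/(2L)$. Both procedures use (2) with a large enough constant $C_*=C_*(\beta,L)$. For $m$ below a constant depending on $(\beta,L)$, both are defined to be ordinary BH.

### 4.1 Split-Storey procedure

**Definition 1.** Let $h=m^{-1/(2\beta+1)}$, $n=\lceil\beta\rceil$ and $M=\lceil\sqrt m\rceil$. Split the sample at random into two halves, with Storey curves $\hat A_1$ and $\hat A_2$. Let $\tilde A=\hat A_1$ on $[h,1]$. On $(0,h)$, let $\tilde A$ be the polynomial of degree less than $n$ that interpolates $\hat A_1$ at $h,2h,\dots,nh$. With independent standard exponential variables $E_x$, put

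$$\hat x=\operatorname*{argmin}_{x\in\{1/M,\dots,1\}}\{\tilde A(x)-E_x/\sqrt m\},\qquad T=\hat A_2(\hat x).$$

The *split-Storey (SS) procedure* uses (2) with $r=h^\beta$ and cap $\kappa=1-1/\log m$.

### 4.2 Debiased min-Storey procedure

We replace the minimum in (1) by an analytic approximation, and estimate that approximation almost without bias. The construction uses constants $C_1,C_2$ and $c_0\le1$, which depend only on $L$ and are chosen in this order in Section A.3.

**Coordinates.** Let $h=(\log m/m)^{1/3}$ and $k=c_0\log m$. Choose integers $J_0,J$ such that

$$x_0:=2^{J_0}h\in[m^{-1/4},2m^{-1/4}),\qquad 2^J\in[\log m,2\log m).$$

Let $w=2^{-J-1}h$ and let $\mathcal X$ be the set of multiples of $w$ in $(0,1]$. Put $a=A(x_0)$ and $b=\min\{A(x):x\in\mathcal X,\ x\ge x_0\}$. Define $\hat a,\hat b$ in the same way from $\hat A$.

Let $\mathcal I$ be the family of intervals

$$I=[(l-1)2^{-j}h,\ l2^{-j}h)\subset[0,x_0),\qquad -J_0\le j\le J,\quad l\ge1.$$

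Whenever $I$ appears, $j$ and $l$ are its indices and $I^-,I^+$ are its left and right halves. Set

$$\psi_I=\frac{\mathbf 1_{I^-}-\mathbf 1_{I^+}}{(2l-1)|I|},\qquad v_i=\Big(\frac{\psi_I(X_i)}{mh}\Big)_{I\in\mathcal I},\qquad \hat\xi=\sum_iv_i,\qquad \xi=\mathbb E\hat\xi.$$

Let $\eta_I(x)$ be the tent function of height one on $I$, multiplied by $\operatorname{mid}(I)/x$. Then $0\le\eta_I\le1$. Successive midpoint interpolation of $G$ (its Faber–Schauder expansion) gives

$$A(x)=a+h\sum_I\xi_I\eta_I(x),\qquad x\in\mathcal X,\ x\le x_0.$$

For $y\ge0$ and $z\in\mathbb R^{\mathcal I}$, define

$$\Gamma_y(z)=0\wedge\Big\{y+\max\Big(-Lx_0,\ h\min_{x\in\mathcal X,\,x\le x_0}\sum_Iz_I\eta_I(x)\Big)\Big\}.$$

It follows that

$$b+\Gamma_{a-b}(\xi)\ge\min_{\mathcal X}A,\quad\text{with equality if $A$ is $L$-Lipschitz.}\tag{3}$$

**Smoothing.** Let $\Omega_I=k(2^{|j|}l)^{1/8}$. Let the $V_I$ be independent with density proportional to $(\sin(u/12)/u)^{12}$. This law has a finite tenth moment and a characteristic function supported in $[-1,1]$. Put

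$$\phi_y(z)=\mathbb E\,\Gamma_y\big((z_I+V_I/\Omega_I)_I\big).$$

**Extrapolation.** Let $\mathcal F=\{I\in\mathcal I:j\ge1,\ l\le4^j\}$. For $t\in\mathbb C$, let $z[t]$ be obtained from $z$ by multiplying each coordinate $I\in\mathcal F$ by $t^j$. Write $D_v=\sum_Iv_I\partial_I$. For an entire function $\phi$, define the coefficients $c_s(\phi)$ and $\hat c_s(\phi)$ by

$$\phi(\xi[t])=\sum_{s\ge0}c_s(\phi)t^s,\qquad \Big[\prod_{i=1}^m(1+D_{v_i[t]})\phi\Big](0)=\sum_{s\ge0}\hat c_s(\phi)t^s.$$

Let $n=\lceil C_1k\rceil$, and let $n_j$ be the smallest multiple of four with $jn_j\ge C_2k$. Put

$$\gamma_I=L2^{-7j/8}/l,\qquad \varphi_I(z)=\cos(kz_I),\qquad N_y=h\wedge(Lx_0+h-y)_+.$$

Our estimator of $\phi_y(\xi)$ is

$$\hat P_y=\sum_{s=0}^n\hat c_s(\phi_y)+N_y\sum_{I\in\mathcal F}\frac{n_j!}{(k\gamma_I)^{n_j}}\,\hat c_{jn_j}(\varphi_I).\tag{4}$$

The second sum estimates a penalty. This penalty is negligible for Lipschitz densities, and compensates the truncation error when smoothness fails.

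Finally, call a distribution *$K$-tame* if it gives mass at most $Kw$ to each cell $[(i-1)w,iw)\subset[0,x_0)$ and its coefficients satisfy $|\xi_I|\le K2^j$ on $\mathcal F$. Fix $K=L\vee14$.

**Definition 2.** With $U$ uniform on $[0,1]$, let

$$\tilde b=m^{-3/8}\big(\lfloor m^{3/8}\hat b+U\rfloor-U\big),\qquad T_0=\tilde b+\hat P_{\hat a-\tilde b}.$$

Put $T=T_0$ if $\hat G$ is $2K$-tame, and $T=T_0\vee1$ otherwise. The *debiased min-Storey (DMS) procedure* uses (2) with $r=r_m(1)$ and cap $\kappa=1-x_0$.

**Theorem 4.1.** *The SS and DMS procedures are valid for every $m$ and every $\alpha\in(0,1)$.*

The proof is in Sections A.2 and A.3. It does not require the data to have the smoothness used for tuning.

## 5 Minimax rates for the regret

### 5.1 Models

Fix $\alpha\in(0,1)$. For $\beta\ge1$, let $\|f\|_{C^\beta}$ be the sum of the sup norms of $f,\dots,f^{(\lceil\beta\rceil-1)}$ and of the Hölder constant of the last of these, with exponent $\beta-\lceil\beta\rceil+1$. The class $\Theta(\beta,L)$ consists of the two-group parameters such that:

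- (a) $\|f\|_{C^\beta}\le L$, and $\pi_1f_1$ is $L$-Lipschitz;
- (b) $\pi_0^*\ge1/L$;
- (c) for some $t^*\in[1/L,1-1/L]$,
$$\frac{F(t)-\pi_0^*t/\alpha}{t-t^*}\le-\frac1L\qquad\text{for all }t\in[t^*/2,1]\setminus\{t^*\}.$$

Condition (c) says that $F$ crosses the oracle BH line transversally at $t^*$. It excludes critical levels, at which the limiting power can jump. The level-deflation statement of [11] needs no such condition and is uniform in $\alpha$. No monotonicity of $f$ is assumed, and the infimum in (1) may be attained anywhere.

### 5.2 Upper bounds

The MS procedure of [11] is uncapped and uses the estimator

$$\hat\pi_0^{\rm MS}=\underline\pi_0\vee\Big(C(m,\epsilon,\underline\pi_0)\inf_{0\le\lambda\le1-\epsilon}\frac{1\vee\#\{i:p_i\ge\lambda\}}{m(1-\lambda)}\Big),$$

with the normalizing factor of [11, Section 4.3]. It is monotone, and it is valid for all $\epsilon,\underline\pi_0\in(0,1)$ by [11, Theorem 4.1].

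**Theorem 5.1.** *Let $\alpha\in(0,1)$, $\beta\ge1$ and $L\ge2$. For large $m$, uniformly in $\theta\in\Theta(\beta,L)$:*

1. *MS with $\epsilon=m^{-1/3}$ and $\underline\pi_0=1/(2L)$ has regret at most $Cm^{-1/3}$;*
2. *SS has regret at most $Cm^{-\beta/(2\beta+1)}$;*
3. *DMS has regret at most $Cm^{-1/3}(\log m)^{-2/3}$.*

The proof is in Sections A.2–A.4.

### 5.3 Lower bounds

**Theorem 5.2.** *For every $\alpha\in(0,1)$ and $\beta\ge1$, there are $L_0$ and $c>0$ with the following property. Let $L\ge L_0$ and let $m$ be large. Every procedure $R$ with FDR at most $\alpha$ on $\Theta(\beta,L)$ satisfies*

$$\sup_{\theta\in\Theta(\beta,L)}\mathrm{Reg}_\theta(R)\ge c\,r_m(\beta).\tag{5}$$

*If $R$ is also monotone, then*

$$\sup_{\theta\in\Theta(\beta,L)}\mathrm{Reg}_\theta(R)\ge c\,m^{-1/3}.\tag{6}$$

The procedure may be randomized and need not be a threshold rule. The proof is in Appendix B. For (6), it uses only three one-parameter families, which do not depend on $m$.

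**Corollary 5.3.** *For fixed $\alpha$ and $L\ge L_0\vee2$, the minimax regret of valid procedures over $\Theta(\beta,L)$ has the following order.*

| Smoothness | Monotone procedures | All procedures |
|---|---|---|
| $\beta=1$ | $m^{-1/3}$ | $m^{-1/3}(\log m)^{-2/3}$ |
| $\beta>1$ | $m^{-1/3}$ | between $r_m(\beta)$ and $m^{-\beta/(2\beta+1)}$ |

**Remark 5.1.** For $L\ge L_0$, no estimator of $\pi_0^*$ has worst-case mean absolute error $o(m^{-1/3})$ on $\Theta(1,L)$. Indeed, take $h=m^{-1/3}$ in Section B.2. The models $z=0$ and $z=-1$ then have bounded $\chi^2$ divergence, while their values of $\pi_0^*$ differ by $h$.

## 6 Discussion

Once retuned, MS is rate-optimal among monotone procedures on these classes. Any further gain in order requires giving up monotonicity. The available gain is exactly $(\log m)^{2/3}$ for Lipschitz densities, and it is polynomial for smoother ones.

DMS is meant to establish attainability. Its constants are large, and it trades variance for bias, so we do not propose it for practical use. We have not closed the logarithmic gap for $\beta>1$. Adaptation to unknown $(\beta,L)$ and conformal $p$-values are not treated.

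## References

[1] T. Armstrong. Adaptive testing on a regression function at a point. *Ann. Statist.*, 2015.

[2] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *J. R. Stat. Soc. B*, 1995.

[3] Y. Benjamini, A. Krieger and D. Yekutieli. Adaptive linear step-up procedures that control the false discovery rate. *Biometrika*, 2006.

[4] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 2001.

[5] S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 1914.

[6] G. Blanchard and E. Roquain. Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.*, 2009.

[7] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[8] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.

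[9] J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, 1994.

[10] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[11] Z. Gao and E. Roquain. On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984, 2026.

[12] R. Heller and S. Rosset. Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. B*, 2021.

[13] K. Hirano and J. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.

[14] N. Ignatiadis, R. Wang and A. Ramdas. Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424, 2026.

[15] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[16] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

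[17] P. Neuvial. Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.*, 2013.

[18] Y. Nie and Y. Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

[19] L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

[20] J. Storey. A direct approach to false discovery rates. *J. R. Stat. Soc. B*, 2002.

[21] S. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

## A Proofs of FDR control and of the upper bounds

From Section A.2 onward, $m$ is assumed large. Lemmas C.1 and C.2 are stated and proved in Appendix C.

### A.1 Proof of Theorem 3.1

Fix $i\in\mathcal H_0$ and condition on $\omega$ and the other $p$-values. Let $\hat k(p_i)$ be the number of rejections, and let $\mathbf p^{0,i}$ be the sample with $p_i$ replaced by zero.

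Suppose first that $T$ is nondecreasing in $p_i$ on $[0,\kappa]$. Then $g(p_i)=1\vee\hat k(p_i\wedge\kappa)$ is nonincreasing. Rejection of $i$ implies $p_i\le ug(p_i)$, where $u=\alpha/(m\hat\pi_0(\mathbf p^{0,i}))$. By [6, Lemma 27], a super-uniform $p_i$ and a positive nonincreasing $g$ satisfy

$$\mathbb E\big[\mathbf 1\{p_i\le ug(p_i)\}/g(p_i)\big]\le u.$$

This bounds the conditional contribution of $i$ to the FDR.

Otherwise, put $u=\alpha/(m(1+C_*r)\underline\pi_0)$. Rejection implies $1\vee\lceil p_i/u\rceil\le\hat k\le m$. As in [4], the contribution is then at most $u\sum_{j\le m}1/j\le3u\log m$. Summing over $i$ and using condition 1,

$$\mathrm{FDR}\le\frac{\alpha}{1+C_*r}\Big(\max_{i\in\mathcal H_0}\mathbb E\frac{\pi_0}{T(\mathbf p^{0,i})\vee\underline\pi_0}+\frac{3r}{\underline\pi_0}\Big).$$

It remains to bound the expectation by $1+Cr$. This is immediate if $\pi_0\le\underline\pi_0$ or $r>\underline\pi_0/4$. In the other case, apply condition 2 to $\mathbf p^{0,i}$, which has $|\mathcal H_0|-1$ nulls. It gives $\mu:=\mathbb ET'\ge\pi_0-2r\ge\underline\pi_0/2$. For all real $y$,

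$$\frac1{y\vee\underline\pi_0}\le\frac1\mu-\frac{y-\mu}{\mu^2}+\frac{16(y-\mu)^2}{\underline\pi_0^3}.$$

For $y\ge\underline\pi_0/4$, this follows from the exact remainder $(y-\mu)^2/(\mu^2y)$ in the expansion of $1/y$. For smaller $y$, the first two terms are positive and the last is at least $1/\underline\pi_0$. Taking $y=T'$ bounds the expectation by $\pi_0/\mu+16r/\underline\pi_0^3+r/\underline\pi_0\le1+Cr$. ∎

### A.2 Proof of Theorems 4.1 and 5.1 for SS

**Condition 1.** If $i$ is in the second half, $T$ is nondecreasing in $p_i$. If $i$ is in the first half, moving $p_i$ within $[0,\kappa]$ leaves the interpolated values unchanged, because $nh<1/\log m$. It changes $\tilde A$ by at most $3\log m/m$ elsewhere.

Consider the noisy criterion at $p_i=0$. Condition on its minimizer and on the other exponential variables. By lack of memory, the gap between its two smallest values stochastically dominates $E/\sqrt m$, with $E$ standard exponential. Hence $\hat x$ is constant for $p_i\in[0,\kappa]$, except with probability at most $6\log m/\sqrt m=o(h^\beta/\log m)$.

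**Condition 2.** Couple the null variables with independent uniforms $U_i$ so that $X_i\le U_i$. Let $m_2$ be the size of the second half. Let $T'$ be the number of its nulls with $U_i<\hat x$, divided by $m_2\hat x$. Then $T'\le T$. Given the split and $\hat x$, its mean is the null proportion of the second half and its variance is at most $M/m_2$. Thus $\mathbb ET'=\pi_0$ and $\operatorname{Var}T'\le Cm^{-1/2}$. Theorem 3.1 now gives validity.

**Regret.** On $\Theta(\beta,L)$, we have $A(x)=\int_0^1f(1-xy)\,dy$, so $\|A\|_{C^\beta}\le L$. The interpolation operator reproduces Taylor polynomials of degree $n-1$, and its sup norm on $[0,nh]$ depends only on $n$. Hence

$$\|\tilde A-A\|_\infty\le C\Big(h^\beta+\sup_{x\ge h}|\hat A_1(x)-A(x)|\Big).$$

By Lemma C.2 and $(mh)^{-1/2}=h^\beta$, the right side has $L^2$ norm at most $Ch^\beta$. Moreover,

$$0\le A(\hat x)-\pi_0^*\le2\|\tilde A-A\|_\infty+\max_xE_x/\sqrt m+L/M,$$

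so $\|A(\hat x)-\pi_0^*\|_2\le Ch^\beta$. Given $\hat x$, the statistic $T$ has mean $A(\hat x)$ and variance at most $LM/m_2$. Therefore

$$|\mathbb ET-\pi_0^*|+\mathbb E(T-\pi_0^*)^2\le Ch^\beta,$$

and Lemma C.1 concludes. ∎

### A.3 Proof of Theorems 4.1 and 5.1 for DMS

Until $c_0$ is fixed, the constants $C$ do not depend on $c_0\in(0,1]$. Since $|\mathcal F|\le C\log^2m$, we have $|\mathcal F|\le e^k$ for large $m$. We also use

$$\sum_{I\in\mathcal F}\Omega_I32^{-j}2^j\le k\sum_{j\ge1}2^{-13j/8}\le k.\tag{7}$$

Let $\mathcal B$ be the space of bounded continuous functions on $\mathbb R^{\mathcal I}$ whose Fourier transform is supported in $\prod_I[-\Omega_I,\Omega_I]$, with the sup norm. Its elements are entire. Bernstein's inequality states that $\partial_I$ maps $\mathcal B$ into itself with norm at most $\Omega_I$ [21, Chapter 3]. For complex $v$, write $|v|_\Omega=\sum_I\Omega_I|v_I|$. Then $\|D_v\|\le|v|_\Omega$, and $e^{D_v}$ is translation by $v$. Real translations are isometries, so

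$$\|e^{D_v}\|\le e^{|\operatorname{Im}v|_\Omega}.\tag{8}$$

The functions $\phi_y$ and $\varphi_I$ belong to $\mathcal B$. By construction,

$$\|\phi_y\|\le Lx_0,\qquad \|\phi_y-\phi_{y'}\|\le|y-y'|,\qquad \|\partial_I\phi_y\|\le h,\tag{9}$$

and $\phi_y=0$ for $y\ge Lx_0$. At each level $j$, at most one $\eta_I(x)$ is nonzero. Bounding a maximum by an $\ell^{10}$ norm gives

$$\|\phi_y-\Gamma_y\|_\infty\le h\sum_j\mathbb E\max_l\frac{|V_I|}{\Omega_I}\le\frac{Ch}k\sum_j2^{-|j|/8}\Big(\sum_{l\ge1}l^{-10/8}\Big)^{1/10}\le\frac{Ch}k.\tag{10}$$

Let $P_y$ be (4) with each $\hat c_s$ replaced by $c_s$. Since four divides $n_j$,

$$P_y=\sum_{s\le n}c_s(\phi_y)+N_y\sum_{I\in\mathcal F}(\xi_I/\gamma_I)^{n_j}.$$

**Lemma A.1 (approximation).** *The constants $C_1,C_2$ can be chosen so that the following holds for all $y\ge0$. If $G$ is $3K$-tame, then $P_y\ge\phi_y(\xi)-he^{-k}$. If in addition $G$ has an $L$-Lipschitz density, then $P_y\le\phi_y(\xi)+2he^{-k}$.*

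*Proof.* By (9), $\|D_v\phi_y\|\le h|v|_\Omega$, and hence $\|(e^{D_v}-1)\phi_y\|\le he^{|v|_\Omega}$. Apply this with $v=\xi[t]-\xi[0]$ and use Cauchy's estimate on $|t|=\rho$:

$$|c_s(\phi_y)|\le h\rho^{-s}\exp\Big(\sum_{I\in\mathcal F}\Omega_I\rho^j|\xi_I|\Big),\qquad s\ge1.\tag{11}$$

Suppose first that $|\xi_I|\le2^{j/8}\gamma_I$ for all $I\in\mathcal F$. For $\rho=2^{1/4}$, the exponent in (11) is at most

$$kL\sum_{j\ge1}2^{-3j/8}\sum_{l\le4^j}l^{-7/8}\le8kL\sum_{j\ge1}2^{-j/8}\le Ck.$$

We can thus choose $C_1$ so that $\sum_{s>n}|c_s(\phi_y)|\le he^{-k}$. Since the penalty is nonnegative, the lower bound follows in this case.

Suppose next that $|\xi_I|>2^{j/8}\gamma_I$ for some $I\in\mathcal F$. If $y\ge Lx_0$, then $P_y\ge0=\phi_y(\xi)$. Otherwise $N_y=h$, and the penalty is at least $h2^{C_2k/8}$. Using (11) with $\rho=1/32$, together with (7), (9) and tameness,

$$\Big|\sum_{s\le n}c_s(\phi_y)-\phi_y(\xi)\Big|\le2h\,32^ne^{3Kk}+h\sum_{I\in\mathcal F}|\xi_I|\le he^{Ck}.$$

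For $C_2$ large, the penalty dominates this error.

Finally, an $L$-Lipschitz density gives $|\xi_I|\le L2^{-j}/l=2^{-j/8}\gamma_I$. The first case applies, and the penalty is at most $h|\mathcal F|2^{-C_2k/8}\le he^{-k}$ for $C_2$ large. ∎

Put $q_i=\mathbb P(X_i<x_0)$ and consider the condition

$$\sum_iq_i^2\le5m^{11/20}.\tag{12}$$

**Lemma A.2 (estimation).** *Let $G$ be $3K$-tame. There is a random variable $Y$ with $\|Y\|_4\le e^{Ck}$ such that $|\hat c_s(\phi)|\le32^sY\|\phi\|$ for all $s$ and all $\phi\in\mathcal B$. If (12) holds, then also*

$$|\mathbb E\hat c_s(\phi)-c_s(\phi)|\le32^se^{Ck}m^{-1/9}\|\phi\|.$$

*Proof.* Let $\lambda_I=2^{|j|/8}l^{-7/8}$, multiplied by $32^{-j}$ when $I\in\mathcal F$. On the circle $|t|=1/32$,

$$|v_i[t]|_\Omega\le\tau(X_i),\qquad \tau:=\frac{k}{mh^2}\sum_I2^j\lambda_I\mathbf 1_I.$$

Treating separately the cases $j\le0$, $I\in\mathcal F$, and $j\ge1$ with $l>4^j$, we find

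$$\max_l2^j\lambda_I\le2^{-5|j|/8},\qquad \sum_l2^j\lambda_I^2\le C2^{-|j|/4}.$$

The intervals of one level are disjoint, and $mh^3=\log m\ge k$. The triangle inequality over levels therefore gives $\|\tau\|_\infty\le Ch$ and $m\int\tau^2dx\le Ck$. Since $\tau$ is constant on cells, tameness yields $\sum_i\mathbb E\tau(X_i)^2\le Ck$.

For $|v|_\Omega\le1$, expanding $e^{-D_v}(1+D_v)$ shows that

$$1+D_v=e^{D_v}(1+Q_v),\qquad \|Q_v\|\le|v|_\Omega^2.\tag{13}$$

All these operators commute. Put $\hat M=\max_{I\in\mathcal F}2^{-j}|\hat\xi_I|$. By (7), (8) and (13), on the circle,

$$\Big\|\prod_i(1+D_{v_i[t]})\Big\|\le Y:=\exp\Big(\sum_i\tau(X_i)^2+k\hat M\Big).$$

Cauchy's estimate gives the bound on $\hat c_s(\phi)$.

For $I\in\mathcal F$, the bound on the cell masses gives

$$|2^{-j}v_{iI}|\le\frac h{\log m},\qquad \sum_i\mathbb E(2^{-j}v_{iI})^2\le\frac{3K}{\log m}.\tag{14}$$

By independence and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbb E\exp(\pm8k2^{-j}\hat\xi_I)\le e^{Ck}$ and $\mathbb E\exp(8\sum_i\tau(X_i)^2)\le e^{Ck}$. Summing the first bound over $\mathcal F$ and applying Cauchy–Schwarz gives $\mathbb EY^4\le e^{Ck}$.

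By independence again,

$$\mathbb E\prod_i(1+D_{v_i[t]})=\prod_i(1+D_{\mathbb Ev_i[t]})=e^{D_{\xi[t]}}\prod_i(1+Q_{\mathbb Ev_i[t]}).$$

Here $|\mathbb Ev_i[t]|_\Omega\le Chq_i$, and (12) gives $h^2\sum_iq_i^2=o(m^{-1/9})$. The last product is thus within $m^{-1/9}$ of the identity. Also $\|e^{D_{\xi[t]}}\|\le e^{3Kk}$ by (7) and (8). Cauchy's estimate completes the proof. ∎

**Choice of $c_0$.** We have $jn_j\le(C_2+1)k$ and $1/\gamma_I\le8^j$ on $\mathcal F$. Hence

$$32^{jn_j}\frac{n_j!}{(k\gamma_I)^{n_j}}\le\big((C_2+1)256^j\big)^{n_j}\le e^{Ck}.$$

Apply Lemma A.2 to each term of (4), using (9) and the linearity of $\hat c_s$. Then fix $c_0$ so small that the resulting factors $e^{Ck}$ are at most $m^{1/50}$. For $3K$-tame $G$, we obtain a variable $Y'$ with $\|Y'\|_4\le m^{1/50}$ such that

$$|\hat P_y|\le x_0Y',\qquad |\hat P_y-\hat P_{y'}|\le|y-y'|Y'\qquad\text{for all }y,y'\ge0.\tag{15}$$

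Recall that $r=r_m(1)=h/\log m$. Under (12), we also obtain

$$|\mathbb E\hat P_y-P_y|\le x_0m^{1/50-1/9}=o(r).\tag{16}$$

**Replacing $\hat a$ and $\tilde b$.** Let $G$ be $3K$-tame, so that $b\le a\le3K$. By Bernstein's concentration inequality, with probability at least $1-m^{-3}$,

$$\max_{x\in\mathcal X}\big|\hat G(x)^{1/2}-G(x)^{1/2}\big|\le C\sqrt{\log m/m}.$$

We always have $\hat b\le\hat a\le1/x_0$ and $0\le\hat b-\tilde b\le m^{-3/8}$. It follows that $\|\hat a-a\|_4+\|\tilde b-b\|_4\le Cm^{-3/8}\sqrt{\log m}$. By (15),

$$\|T_0-b-\hat P_{a-b}\|_2\le Cm^{1/50-3/8}\sqrt{\log m}=o(r),\qquad \operatorname{Var}T_0\le Cm^{1/25-1/2}=o(r).\tag{17}$$

**The tameness check.** If all cells have mass at most $3Kw$, then (14) and Bernstein's concentration inequality give

$$\mathbb P(|\hat\xi_I-\xi_I|\ge K2^j)\le2m^{-K/7}\le2m^{-2},\qquad I\in\mathcal F.$$

Since $mw\ge m^{1/2}$, Chernoff's bound controls the cell counts. Consequently:

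- if $G$ is not $3K$-tame, then $\hat G$ is $2K$-tame with probability at most $1/m$;
- if $G$ is $K$-tame, then $\hat G$ fails to be $2K$-tame with probability at most $1/m$.

**Validity.** When $p_i$ moves within $[0,1-x_0]$, the statistic $T$ can change only through $\tilde b$. Meanwhile $\hat b$ stays in an interval of length at most $1/(mx_0)\le m^{-3/4}$. Thus $\tilde b$ is constant except with $U$-probability at most $m^{-3/8}$. This proves condition 1.

For condition 2, take $T'=1$ if $G$ is not $3K$-tame. Otherwise take $T'=T_0\le T$. By (17), it suffices to show that $b+\mathbb E\hat P_{a-b}\ge\pi_0-Cr$. There are three cases.

- If $a-b\ge Lx_0+h$, then $\hat P_{a-b}=0$, and $b\ge\pi_0$.
- If $a-b<Lx_0+h$ and $a>\pi_0+m^{-1/5}$, then (15) gives $b+\mathbb E\hat P_{a-b}\ge a-Cm^{1/50-1/4}\ge\pi_0$.
- If $a\le\pi_0+m^{-1/5}$, write $q_i=x_0\mathbf 1\{i\in\mathcal H_0\}+d_i$. Super-uniformity gives $0\le d_i\le1$, and $\sum_id_i=mx_0(a-\pi_0)$. Hence $\sum_iq_i^2\le2mx_0^2+2mx_0m^{-1/5}$, which implies (12). The claim follows from (16), Lemma A.1, (10) and (3).

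Theorem 3.1 therefore applies, with a constant multiple of $r$.

**Regret.** On $\Theta(\beta,L)$, the distribution $G$ is $K$-tame, and (12) holds because $q_i\le Lx_0$. The function $A$ is $L$-Lipschitz, so $0\le\min_{\mathcal X}A-\pi_0^*\le Lw\le Lr$. Combining (3), (10), Lemma A.1, (16) and (17),

$$|\mathbb ET_0-\pi_0^*|+\mathbb E(T_0-\pi_0^*)^2\le Cr.$$

The same bound holds for $T$, since $T\in\{T_0,1\}$ and $\mathbb P(T\ne T_0)\le1/m$. Lemma C.1 concludes. ∎

### A.4 Proof of Theorem 5.1 for MS

Let $N_s(x)$ count the points below $x$ in a uniform sample of size $s-1$. The definition of the normalizing factor in [11] gives

$$1\le C(m,\epsilon,\underline\pi_0)\le\max_{\underline\pi_0m\le s\le m}\mathbb E\sup_{\epsilon\le x\le1}\frac{sx}{1\vee N_s(x)}.$$

Let $\Delta_s=\sup_{x\ge\epsilon}|N_s(x)/((s-1)x)-1|$. The last expectation is at most

$$\frac s{s-1}(1+2\mathbb E\Delta_s)+s\,\mathbb P(\Delta_s>1/2).$$

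By Lemma C.2 with $\epsilon=m^{-1/3}$, the factor is $1+O(m^{-1/3})$. The same lemma gives $\|\sup_{x\ge\epsilon}|\hat A-A|\|_2\le Cm^{-1/3}$. Also $0\le\inf_{x\ge\epsilon}A-\pi_0^*\le L\epsilon$. The non-strict inequality and the maximum with one in the MS counts contribute $O(1/(m\epsilon))$. Hence $\|\hat\pi_0^{\rm MS}-\pi_0^*\|_2\le Cm^{-1/3}$, and Lemma C.1 applies. ∎

## B Proof of Theorem 5.2

### B.1 Reduction to nearly unbiased estimation

**The base model.** Fix an integer $d\ge\beta+2$. For $\pi_\circ\in(0,1)$, put

$$u(t)=2(1-\pi_\circ)(d+1)(1-2t)_+^d,\qquad \bar u(t)=\int_0^tu,$$

$$F^\circ(t)=\pi_\circ t+\bar u(t),\qquad q(t)=\frac{\pi_\circ t}{F^\circ(t)}.$$

The function $q$ is smooth on $[0,1/2]$, and $q'=\pi_\circ(\bar u-tu)/(F^\circ)^2>0$ on $(0,1]$. For $t_\circ<1/2$, choose $\pi_\circ$ so that $q(t_\circ)=\alpha$. As $t_\circ\uparrow1/2$, this $\pi_\circ$ tends to $2\alpha/(1+\alpha)\in(0,1)$.

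The ratio $u/q'$ has logarithmic derivative $-2d/(1-2t)-q''/q'$. This is negative on a left neighborhood of $1/2$, uniformly in these $\pi_\circ$. The ratio is bounded away from zero before that neighborhood, and is zero on $[1/2,1]$. Fix $t_\circ$ close enough to $1/2$, so that $\Lambda_\circ=u(t_\circ)/q'(t_\circ)$ is small. Then $u/q'$ crosses $\Lambda_\circ$ only at $t_\circ$, and

$$\bar u-\Lambda_\circ q\ \text{ has a unique maximum at }t_\circ,\text{ with positive value and negative second derivative.}\tag{18}$$

**Perturbations.** Fix $t_\circ<t_1<t_2<t_3<1/2$. Let $B$ be smooth with $0\le B(x)\le x$, such that $B(x)=x$ on $[0,1-t_3]$ and $B=0$ on $[1-t_2,1]$. The function $\chi(t)=1-B'(1-t)$ integrates to one, equals one on $[0,t_2]$, and vanishes on $[t_3,1]$.

For a small constant $\varepsilon_0>0$, call $(\nu,W)$ *admissible* if $|\nu|\le\varepsilon_0$ and $W\ge0$ is a smooth function with

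- $W(0)=0$ and $W=0$ on $[1-t_2,1]$;
- $W'\ge-\pi_\circ/4$ on $[0,1]$, and $|W'|\le\varepsilon_0$ on $[1/2,1]$;
- $\inf_{0<x\le1/2}W(x)/x=0$.

Define $\theta(\nu,W)$ by

$$\pi_0=\pi_\circ+\nu,\qquad \pi_0F_0(t)=\pi_0t-W(1-t),\qquad \pi_1f_1=u-\nu\chi.$$

For small $\varepsilon_0$, this is a two-group model with a super-uniform null and $f\ge\pi_\circ/2$. It satisfies

$$G=G^\circ+\nu B+W,\qquad F=F^\circ\ \text{ on }[0,t_2].$$

On $(0,1/2]$, we have $A(x)=\pi_0+W(x)/x$. Therefore $\pi_0^*=\pi_0$.

Let $t^*=t^*(\nu)<t_1$ solve $\pi_0q(t^*)=\pi_\circ\alpha$, and put $\sigma(\nu)=F^\circ(t^*)$. The function $\sigma$ is smooth with $\sigma'<0$, and $\pi_1F_1(t^*)=(1-\alpha)\sigma(\nu)$.

The function $F^\circ(t)-\pi_0t/\alpha$ is concave, vanishes at $t^*$, and is uniformly positive at $t^*/2$. Moreover, $F-F^\circ$ vanishes on $[0,t_2]$ and is at most $\varepsilon_0$ elsewhere. Thus (c) holds uniformly, for small $\varepsilon_0$ and large $L$. Any admissible family with bounded $\|W'\|_{C^\beta}$ consequently lies in $\Theta(\beta,L_0)$ for some $L_0$.

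**Lemma B.1.** *For $\varepsilon_0$ small enough, the following holds uniformly over admissible pairs. Let $\theta=\theta(\nu,W)$ and $\delta\ge m^{-1/2}$. If $\mathrm{FDR}_\theta(R)\le\alpha$ and $\mathrm{Pow}_\theta(R)\ge(1-\alpha)\sigma(\nu)-\delta$, then $S=|R|/m$ satisfies*

$$|\mathbb E_\theta S-\sigma(\nu)|+\mathbb E_\theta(S-\sigma(\nu))^2\le C\delta.\tag{19}$$

*Proof.* Let $\ell=\pi_0f_0/f$ and $V=m^{-1}\sum_{i\in R}\ell(p_i)$. Conditioning on the data gives $\mathrm{FDR}=\mathbb E[V/S]$, with $0/0=0$, and $\mathrm{Pow}=\mathbb E[S-V]$. Let

$$v(s)=\max_{0\le y\le1}\{ys-\mathbb E(y-\ell(p_1))_+\},$$

which is the integrated quantile function of $\ell(p_1)$. For every $y$, we have $V\ge yS-m^{-1}\sum_i(y-\ell(p_i))_+$. Hence $V\ge v(S)-\Delta$, where $\Delta$ is the Kolmogorov distance between the empirical and true laws of $\ell(p_1)$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb E\Delta\le Cm^{-1/2}$.

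We have $\ell=1$ on $[1/2,1]$. As $\varepsilon_0\to0$, the functions $f$ and $\ell$ converge uniformly on $[0,1/2]$ to their base versions. Thus $v$ converges uniformly to $v^\circ$, which satisfies $v^\circ(F^\circ(t))=\pi_\circ t$. For small $\varepsilon_0$, the function $\ell$ increases on $[0,t_1]$ and exceeds $\ell(t_1)$ afterwards. Hence $v(F^\circ(t))=\pi_0t$ for $t\le t_1$. Writing $\sigma=\sigma(\nu)$, we get $v(\sigma)=\alpha\sigma$ and $v'(\sigma)=\ell(t^*)$. The latter stays in a compact subset of $(\alpha,1)$.

Let $\mathcal L(s)=s-v(s)-\Lambda v(s)/s$, with $\Lambda$ chosen so that $\mathcal L'(\sigma)=0$. As $\varepsilon_0\to0$, we have $\Lambda\to\Lambda_\circ>0$. The function $\mathcal L$ converges to $(\bar u-\Lambda_\circ q)\circ(F^\circ)^{-1}$, uniformly away from zero and in $C^2$ near $\sigma(0)$. By (18), there are $s_0,c>0$ such that

$$s_0\le\mathcal L(\sigma)-c,\qquad \mathcal L(s)\le\mathcal L(\sigma)-c(s-\sigma)^2\quad\text{for }s\ge s_0.$$

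Considering $S<s_0$ and $S\ge s_0$ separately, we deduce

$$S-V-\Lambda V/S\le(1-\alpha)\sigma-\Lambda\alpha-c(S-\sigma)^2+C\Delta.$$

Taking expectations gives $\mathbb E(S-\sigma)^2\le C\delta$. Furthermore,

$$S-V\le(1-\alpha)\sigma+(1-\ell(t^*))(S-\sigma)+\Delta,$$

$$V/S\ge\alpha+\frac{\ell(t^*)-\alpha}{\sigma}(S-\sigma)-C(S-\sigma)^2-C\Delta.$$

The first inequality follows from the convexity of $v$. The second follows from Taylor's formula when $S$ is near $\sigma$, and from $V/S\ge0$ otherwise. Their expectations give $\mathbb ES-\sigma\ge-C\delta$ and $\mathbb ES-\sigma\le C\delta$, respectively. ∎

In the next two sections, set

$$\delta=m^{-1/2}+\Big(\sup_{\Theta(\beta,L_0)}\mathrm{Reg}_\theta(R)\Big)_+.$$

By Lemma C.1, the oracle has power $(1-\alpha)\sigma(\nu)+O(m^{-1/2})$. Thus (19) holds at every admissible parameter in $\Theta(\beta,L_0)$.

### B.2 Proof of (5)

Let $\Psi\ge0$ be smooth and compactly supported in $(0,1)$, with $\max_y\Psi(y)/y=1$. Let $h=(\log m/m)^{1/(2\beta+1)}$. For $z\in[-1,1]$, put

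$$\nu_z=h^\beta(z\wedge0),\qquad W_z(x)=zh^{\beta+1}\Psi(x/h)-\nu_zB(x).$$

For $z<0$, the function $W_z(x)=|z|h^\beta(B(x)-h\Psi(x/h))$ is nonnegative and vanishes at some point of $(0,h)$. All these pairs are therefore admissible for large $m$, and $\|W_z'\|_{C^\beta}$ is bounded.

Since $G=G^\circ+zh^{\beta+1}\Psi(\cdot/h)$, the $p$-value density has the form $f^\circ(1+z\zeta)$. Here $\mathbb E_0\zeta(p_1)=0$ and $m\mathbb E_0\zeta(p_1)^2\le Cmh^{2\beta+1}=C\log m$. Expand the likelihood ratio as

$$\prod_i(1+z\zeta(p_i))=\sum_jz^j\zeta_j.$$

By orthogonality, $\mathbb E_0\zeta_j^2\le(C\log m)^j/j!$. For a large enough $C'$ and all $j\ge n:=\lceil C'\log m\rceil$, this gives $|\mathbb E_0[S\zeta_j]|\le e^{-j}$. Hence $z\mapsto\mathbb E_zS$ is uniformly within $1/m$ of a polynomial of degree at most $n$.

On the other hand, (19) gives

$$\mathbb E_zS=\sigma(0)+\sigma'(0)h^\beta\,\frac{z-|z|}2+O(\delta+h^{2\beta}).$$

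Every polynomial of degree at most $n$ is at uniform distance at least $c/n$ from $|z|$ on $[-1,1]$ [5]. Therefore

$$r_m(\beta)=h^\beta/\log m\le C(\delta+h^{2\beta}).$$

Both $m^{-1/2}$ and $h^{2\beta}$ are $o(r_m(\beta))$, which proves (5). ∎

### B.3 Proof of (6)

Average $S$ over $\omega$ and over permutations of the sample. The result, still denoted by $S$, is a symmetric nondecreasing function of $X_1,\dots,X_m$. By Jensen's inequality, it still satisfies (19).

There is a constant $K_0$ with the following property. For two independent uniform samples of any common size, the order statistics satisfy $U_{(j)}\le K_0U'_{(j)}$ for all $j$ with probability at least $0.95$. To see this, represent them through partial sums $\Sigma_j,\Sigma_j'$ of exponential variables. All ratios $U_{(j)}/U'_{(j)}$ are bounded by $\sup_j(\Sigma_j/\Sigma'_j)\cdot\sup_j(\Sigma'_j/\Sigma_j)$, which is finite almost surely by the law of large numbers.

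**Three families.** For a small constant $u_0\in(0,1/2)$, choose a smooth $W^-\ge0$ with $W^-(x)=K_0x$ on $[0,u_0/K_0]$, $W^-=0$ on $[1/4,1]$, and derivative at least $-\pi_\circ/4$. Let $W^+(x)=\gamma xB(x)$ for a small constant $\gamma>0$, and let $W^0=0$. For $\nu\in[0,\varepsilon_0]$ and $\bullet\in\{0,-,+\}$, the pair $(\nu,W^\bullet)$ is admissible. Let $G_\nu^\bullet$ be the corresponding CDF.

For $U$ uniform on $[0,1]^m$, let $S_\nu^\bullet(U)$ be the value of $S$ at $((G_\nu^\bullet)^{-1}(U_i))_i$. Since $G_\nu^\pm\ge G_\nu^0$, monotonicity and (19) give

$$D_\nu^\pm:=S_\nu^0-S_\nu^\pm\ge0,\qquad \mathbb ED_\nu^\pm(U)\le C\delta.\tag{20}$$

Let $Z=(U_i\vee u_0)_i$, and let $U'$ be a conditionally independent copy of $U$ given $Z$. Let $\mu_\nu(Z)$ be the lowest conditional median of $S_\nu^0(U)$. Put $N=\lceil C'm^{1/3}\rceil$ and $h=\varepsilon_0/N$. We compare $\mu_\nu$ with $\mu_{\nu+h}$.

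**First comparison.** For $s\le u_0$, we have $(G_\nu^-)^{-1}(s)\le s/K_0$ and $(G_\nu^0)^{-1}(s)\ge s$. The coordinates of $U$ and $U'$ above $u_0$ agree. By symmetry, monotonicity and the choice of $K_0$,

$$\mathbb P\big(S_\nu^-(U)\le S_\nu^0(U')\mid Z\big)\ge0.95.\tag{21}$$

**Second comparison.** Let $\tilde G=G_\nu^+\vee G_{\nu+h}^0$. Since $G_\nu^+-G_{\nu+h}^0=(\gamma x-h)B(x)$, the CDFs $\tilde G$ and $G_\nu^+$ agree outside $[0,h/\gamma]$. On that interval their densities differ by at most $h$.

Given $Z$, generate a sample from each of these two CDFs by the quantile transform. The coordinates with $U_i>u_0$ coincide. The others are independent, with $\chi^2$ divergence at most $Ch^3$ per coordinate. For $C'$ large, the two conditional laws are thus within $0.05$ in total variation. As $\tilde G\ge G_{\nu+h}^0$, monotonicity gives

$$\mathbb P\big(S_\nu^+(U')\le\mu_{\nu+h}\mid Z\big)\ge\mathbb P\big(S_{\nu+h}^0(U')\le\mu_{\nu+h}\mid Z\big)-0.05\ge0.45.\tag{22}$$

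**Conclusion.** The event $\{S_\nu^0(U)\ge\mu_\nu\}$ has conditional probability at least $1/2$, and is conditionally independent of $\{S_\nu^+(U')\le\mu_{\nu+h}\}$. By (21) and (22), these two events and the event in (21) occur together with conditional probability at least $0.175$. On their intersection,

$$\mu_\nu-\mu_{\nu+h}\le S_\nu^0(U)-S_\nu^+(U')\le D_\nu^-(U)+D_\nu^+(U').$$

The left side is a function of $Z$, and the right side is always nonnegative. Thus (20) yields $\mathbb E(\mu_\nu-\mu_{\nu+h})_+\le C\delta$. Summing over $\nu=0,h,\dots,(N-1)h$,

$$\mathbb E\mu_0-\mathbb E\mu_{\varepsilon_0}\le CN\delta.$$

By (19), we also have $\mathbb E|\mu_\nu-\sigma(\nu)|\le2\mathbb E|S_\nu^0(U)-\sigma(\nu)|\le C\sqrt\delta$. Hence

$$0<\sigma(0)-\sigma(\varepsilon_0)\le C(N\delta+\sqrt\delta).$$

This forces $\delta\ge cm^{-1/3}$, and (6) follows. ∎

## C Auxiliary results

**Lemma C.1.** *Let $\theta\in\Theta(\beta,L)$ and $\kappa\in[1-1/(2L),1]$. For any positive estimator with square-integrable error $d=\hat\pi_0-\pi_0^*$,*

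$$\big|\mathrm{Pow}_\theta(\mathrm{ABH}_\alpha(\hat\pi_0,\kappa))-\pi_1F_1(t^*)\big|\le C\big(|\mathbb Ed|+\mathbb Ed^2+m^{-1/2}\big).$$

*The regret obeys the same bound. In particular, let $\hat\pi_0$ be given by (2) with $\underline\pi_0=1/(2L)$ and $m^{-1/2}\le r\le1$. If $|\mathbb ET-\pi_0^*|+\mathbb E(T-\pi_0^*)^2=O(r)$, then the regret is $O(r)$.*

*Proof.* Let $\hat H(t)=m^{-1}\#\{i\notin\mathcal H_0:p_i\le t\}$ and $\Delta=\|\hat F-F\|_\infty+\|\hat H-\pi_1F_1\|_\infty$. The DKW inequality gives $\mathbb E\Delta\le Cm^{-1/2}$.

Suppose that $|d|+\Delta$ is below a small constant. Then (c) gives $|\hat t-t^*|\le L(\Delta+|d|/\alpha)$. In particular $\hat t<\kappa$, so $\hat F(\hat t)=\hat\pi_0\hat t/\alpha$. Since $f$ is Lipschitz, Taylor's formula gives

$$\big(\pi_0^*/\alpha-f(t^*)\big)(\hat t-t^*)=-dt^*/\alpha+O(d^2+\Delta).$$

The first factor is at least $1/L$. Since $\pi_1f_1$ is Lipschitz, it follows that

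$$\hat H(\hat t)=\pi_1F_1(t^*)-\Lambda_\theta d+O(d^2+\Delta)$$

for a deterministic $\Lambda_\theta\in[0,C]$. The expansion also holds when $|d|+\Delta$ is not small, because then $1+|d|\le C(d^2+\Delta)$. Taking expectations proves the first claim. Applying it also with $d=0$ proves the second.

For the last claim, $\pi_0^*\ge2\underline\pi_0$ gives $0\le T\vee\underline\pi_0-T\le2L(T-\pi_0^*)^2$ and $|T\vee\underline\pi_0-\pi_0^*|\le|T-\pi_0^*|$. Hence $|\mathbb Ed|+\mathbb Ed^2=O(r)$. ∎

**Lemma C.2.** *Let $\hat G$ be the empirical CDF of $n$ independent observations from a continuous CDF $G$ with $G(\epsilon)>0$. Then $\Delta=\sup_{x\ge\epsilon}|\hat G(x)/G(x)-1|$ satisfies*

$$\mathbb E\Delta^2\le\frac4{nG(\epsilon)},\qquad \mathbb P(\Delta>1/2)\le2e^{-nG(\epsilon)/12}.$$

*Proof.* The process $\hat G(x)/G(x)$ is a reverse martingale. The first bound is Doob's $L^2$ inequality. The second follows from Doob's maximal inequality, applied to exponentials of this process, and from the binomial Chernoff bound at $x=\epsilon$. ∎
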